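\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\vs}{v_{\text{syn}}}
\newcommand{\vt}{v_{\text{th}}}
\newcommand{\vr}{v_{\text{r}}}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Uniformly accurate neural mass models of noiseless, heterogeneous, conductance-driven integrate-and-fire populations exist only for $\theta$-neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The next generation neural mass model of Coombes and Byrne gives the exact firing rate of a heterogeneous population of $\theta$-neurons, and was put forward as the first of a family. We show that no other noiseless one-variable integrate-and-fire neuron has such a model, even if exactness is weakened to arbitrarily good approximation. We take an infinite population with any density of background drives and a finite, non-zero mean rate, started in its asynchronous state. The error of a model is its worst mistake in the spike count per neuron in a unit window, over all times and all conductance inputs of a given size. For $\theta$-neurons the best error tends to zero as the dimension of the model grows. For every other neuron in the class, including the leaky, exponential and finite-threshold quadratic models, it is bounded below by a positive constant that depends neither on the dimension nor on the size of the input. A bound of the same kind holds for smooth limit cycle neurons whose phase response curve has at least two harmonics, under non-degeneracy conditions on their frequencies. The obstruction is an echo: arbitrarily weak pulses can store arbitrarily many numbers in the population, and a second train of pulses can test for them with a macroscopic burst of synchrony.
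\end{abstract}

\section{Introduction}
\label{sec:intro}

A neural mass model replaces a large population of neurons by a few state variables, which receive a synaptic input and return a firing rate. In the classical examples \cite{Wilson72,Jansen95} the rule for doing so is postulated. The ansatz of Ott and Antonsen (OA) \cite{Ott08} made it possible to derive one, as was done by Luke \textit{et al}.\ \cite{Luke13} for $\theta$-neurons and by Montbri\'o \textit{et al}.\ \cite{Montbrio15} for the equivalent quadratic integrate-and-fire neurons. Coombes and Byrne \cite{Coombes16} added conductance changes and reversal potentials, and obtained a model of the traditional form in which one complex variable converts any conductance into the exact firing rate. They closed by expressing the hope that their model would be the first of many, and by naming two routes to others: a generalisation of the OA approach for phase oscillators, and a mean field theory for conductance based cells.

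Much has since been built on the $\theta$-neuron, whose flow consists of M\"obius transformations \cite{Watanabe94,Marvel09}. There are now reductions for non-Lorentzian drives \cite{Klinshov21,Pietras24}, for Cauchy noise and general initial data \cite{Pietras23}, and for a neuron with bounded voltage, obtained from the quadratic one by a piecewise M\"obius change of variable that also transforms the input \cite{Cestnik26}. For leaky, exponential or Hodgkin--Huxley neurons the available low dimensional models are approximations, and see \cite{Bossard26} for a recent review. There are indications of an obstacle. Goldobin and Dolmatova \cite{Goldobin19} showed that the OA ansatz is the only admissible truncation of the circular cumulant series. Closest to the present work, Ott \textit{et al}.\ \cite{Ott08echo} found by a formal second order expansion that two pulses applied to a Kuramoto population produce an analogue of the spin echo \cite{Hahn50}. They observed that the echo is absent when the phase response is a pure sinusoid, and that the OA equation cannot describe it. Both results concern particular closures. They leave open whether a different choice of variables, or simply more of them, would succeed.

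Here we prove that for noiseless heterogeneous populations it would not, if accuracy is required for all inputs and all times. Among one-variable integrate-and-fire neurons with conductance input, the $\theta$-neuron is the only one whose populations can be approximated arbitrarily well in finite dimensions. For any other there is a fixed error that no model can beat, however many variables it has and however weak the input. A corresponding lower bound holds for phase oscillators and for smooth neurons of any dimension, under explicit conditions on their frequencies and phase response. The proof borrows two ideas besides the echo. One is the use of an inhomogeneous ensemble to correlate two waveforms, which is familiar in optics \cite{Bai84}. The other is the use of the Borsuk--Ulam theorem to bound the performance of continuous encodings \cite{DeVore89}.

In \S\ref{sec:setting} we define the populations and models under consideration and state the results. The $\theta$-neuron is treated in \S\ref{sec:theta}, by methods that are essentially known. The lower bound, which is the main contribution, is proved in \S\ref{sec:analysis}, where we also draw a consequence for event related synchronisation. Finally, in \S\ref{sec:discussion} we discuss the reach and the limits of the results.

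\section{Spiking populations and neural masses}
\label{sec:setting}

Consider an integrate-and-fire neuron with background drive $\eta$ and synaptic conductance $g$:
\begin{equation}
\frac{\d v}{\d t}=f(v;\eta,g)\equiv F(v)+\eta+g\,(\vs-v).
\label{IF}
\end{equation}
On reaching $\vt$ it emits a spike, waits for a refractory time $\tau\ge0$, and restarts from $\vr$, where $-\infty\le\vr<\vt\le\infty$. Write $V=[\vr,\vt]\cap\R$. We assume throughout that $F$ is locally Lipschitz and bounded below for real $v\le\vt$, and that near any infinite end of $V$ the function $1/F$ is integrable and $F(v)/|v|\to\infty$. This covers the perfect, leaky, piecewise linear, quadratic, quartic and exponential models. We call (\ref{IF}) a \textit{$\theta$-neuron} if $F$ is a quadratic polynomial, $V=\R$ and $\tau=0$. An affine change of $v$ and $\eta$ then gives $F(v)=v^2$, which is the Ermentrout--Kopell model \cite{Ermentrout86} in the form used in \cite{Coombes16}.

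For constant $g$ the neuron has a periodic firing orbit when $\eta>\eta_c(g)\equiv-\min_{v\in V}f(v;0,g)$, with period and frequency
\begin{equation}
T(\eta;g)=\tau+\int_V\frac{\d v}{f(v;\eta,g)},\qquad \omega(\eta;g)=\frac{2\pi}{T(\eta;g)}.
\label{period}
\end{equation}
Fix a baseline conductance $g_0>0$. We call a neuron \textit{tonic} if $\eta>\eta_c(g_0)$, and write $\omega=\omega(\eta;g_0)$, with $\omega=0$ for the other neurons. The phase $\theta$ of a tonic neuron advances at rate $\omega$ along its orbit and is a multiple of $2\pi$ at a spike. The drives have a probability density $L$, about which we assume only that the mean rate is finite and non-zero:
\begin{equation}
0<\int\omega\,L(\eta)\,\d\eta<\infty .
\label{rate}
\end{equation}
At $t=0$ the population is asynchronous. By this we mean that tonic neurons have a uniformly distributed phase, independent of $\eta$, and that the others sit at the equilibrium which they approach from $\vr$.

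The conductance is $g(t)=g_0+u(t)$. We take $u$ from the set $\U_\gamma$ of smooth functions with compact support in $(0,\infty)$ and $|u|,|\dot u|,|\ddot u|\le\gamma$. When $\gamma$ is small both $g$ and $(1+\alpha^{-1}\d/\d t)^2g$ are positive, so that $g$ is the output of an $\alpha$-function synapse driven at a positive rate. The quantity to be predicted is $N(s;u)$, the mean number of spikes per neuron in the window $(s,s+1]$.

Since our aim is a negative result, we use a generous notion of model. A \textit{state of dimension $d$} is a family of maps $X_t:\U_\gamma\to\R^d$, $t\ge0$, each continuous in the uniform norm, such that $X_t(u)$ depends only on $u$ up to time $t$. A \textit{neural mass model of dimension $d$} is a prediction $\widetilde N(s;u)$ for which some such state summarises the past:
\begin{equation}
X_t(u_+)=X_t(u_-)\ \text{ and }\ u_+=u_-\text{ on }[t,\infty)
\quad\Longrightarrow\quad
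\widetilde N(s;u_+)=\widetilde N(s;u_-)\ \text{ for all }s\ge t.
\label{model}
\end{equation}
Every well posed system of $d$ ordinary differential equations driven by $g$, with a firing rate read off from its state and from $g$, is of this type. The equations need not be stable or autonomous, and their variables need not have a biological meaning. The best achievable error is
\begin{equation}
\varepsilon(d,\gamma)=\inf_{\text{models of dimension }d}\ \ \sup_{u\in\U_\gamma}\ \sup_{s\ge0}\ \bigl|N(s;u)-\widetilde N(s;u)\bigr| .
\end{equation}

\begin{theorem}
\label{thm:IF}
Consider a population of neurons (\ref{IF}) as above, with any density $L$ satisfying (\ref{rate}).
\begin{enumerate}
\item[(a)] For $\theta$-neurons, $\varepsilon(d,\gamma)\to0$ as $d\to\infty$ for every $\gamma$, and $\varepsilon(0,\gamma)\to0$ as $\gamma\to0$.
\item[(b)] For any other neuron there is an $\varepsilon_*>0$ such that $\varepsilon(d,\gamma)\ge\varepsilon_*$ for all $d\ge0$ and all $\gamma>0$.
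\end{enumerate}
\end{theorem}

The argument for (b) also applies to neurons with many variables. By a \textit{smooth population} we mean a $C^\infty$ family of systems $\dot{\mathbf v}=\mathbf F(\mathbf v,\eta,g)$ on a manifold, with solutions for all positive time, where $\eta$ may be a vector and has probability distribution $\mu$. Spikes are crossings of a smooth threshold surface in a given direction. At $t=0$ each neuron lies on an exponentially stable attractor for $g=g_0$, chosen measurably in $\eta$. This is either an equilibrium off the surface, or a periodic orbit that meets the surface only transversally and spikes once per period. In the second case the neuron is again called tonic, and its phase is uniformly distributed. Lastly we assume that, from any state, a neuron held at $g=g_0$ fires at most $B(\eta)$ times in a unit window, where $B$ is $\mu$-integrable. For (\ref{IF}) we put $\d\mu=L\,\d\eta$, and this bound holds with $B=1+\omega/2\pi$.

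In both settings let $Z(\theta)$ be the infinitesimal phase response curve of a tonic neuron to a change in conductance, with Fourier coefficients $\widehat Z(k)=(2\pi)^{-1}\int_0^{2\pi}Z(\theta)\e^{-ik\theta}\d\theta$. For a smooth neuron $Z=\nabla\theta\cdot\partial_g\mathbf F$ on the orbit, where $\theta$ is the asymptotic phase. For (\ref{IF}), $Z$ vanishes during the refractory time and otherwise
\begin{equation}
Z(\theta)=\omega\,\frac{\vs-v(\theta)}{f(v(\theta);\eta,g_0)} .
\label{PRC}
\end{equation}
We also introduce the sequence $\Omega(\eta)=\bigl(\partial_g^j\omega(\eta;g_0)\bigr)_{j\ge0}$, which describes how the frequency depends on the conductance. The hypotheses that we need are:
\begin{enumerate}
\item[(H1)] The distribution of $\omega$ over the tonic neurons is absolutely continuous.
\item[(H2)] No two tonic neurons with different $\eta$ have proportional sequences $\Omega(\eta)$.
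\item[(H3)] For a set of tonic neurons of positive measure $Z$ has two harmonics, meaning that $\widehat Z(k)\ne0$ for at least two positive integers $k$.
\end{enumerate}

\begin{theorem}
\label{thm:smooth}
For a smooth population satisfying (H1)--(H3) there is an $\varepsilon_*>0$ such that $\varepsilon(d,\gamma)\ge\varepsilon_*$ for all $d\ge0$ and all $\gamma>0$.
\end{theorem}

Condition (H2) holds, for instance, if $\eta$ is a scalar and the relative gain $\partial_g\omega/\omega$ is strictly monotone in it. As another example take phase oscillators $\dot\theta=\eta+u(t)Z(\theta)$, with $Z$ smooth and with frequencies $\eta>0$ drawn from a density of finite mean. Expanding the period gives $\partial_g^2\omega/\omega=-2\,\text{Var}(Z)/\eta^2$, so (H2) holds whenever $Z$ is not constant. For these populations a second harmonic in $Z$, however small, rules out every finite dimensional generalisation of the OA reduction that is to be valid for all inputs.

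\section{$\theta$-neuron populations and their reduction}
\label{sec:theta}

Here we prove Theorem~\ref{thm:IF}(a). The method is to approximate $L$ by Lorentzians, as in \cite{Klinshov21}, and to apply the reduction of \cite{Luke13,Montbrio15,Coombes16} to each of them. Because we need a bound that is uniform in the input, and because resting neurons may be made to fire, we rederive the reduction for spike counts. The argument follows the treatment of rotation numbers by Johnson and Moser \cite{Johnson82}.

Take $F(v)=v^2$, so that $\eta_c\equiv\eta_c(g_0)=g_0^2/4-g_0\vs$. For $\im z\ge0$ let $W(z,t)$ solve
\begin{equation}
\frac{\d W}{\d t}=W^2+z+g(t)(\vs-W),\qquad W(z,0)=\frac{g_0}{2}+i\sqrt{z-\eta_c},
\label{Riccati}
\end{equation}
with the square root in the closed first quadrant. We may write $W=-\dot w/w$, where $\ddot w+g\dot w+(z+g\vs)w=0$ and $w(0)=1$, so $W$ is defined for all time on the Riemann sphere and is continuous in $z$. Moreover
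\[
\frac{\d}{\d t}\Bigl(\e^{\int g}\im(\dot w\overline w)\Bigr)=-\e^{\int g}|w|^2\im z .
\]
Hence $W$ is finite and $\im W>0$ whenever $\im z>0$ or $z>\eta_c$. For real $z<\eta_c$ it is simply the voltage of a neuron started at rest.

Fix a window $(s,s+1]$, and let $N_\eta$ be the mean number of spikes in it from neurons with drive $\eta$. If $\eta>\eta_c$ the initial voltage density is proportional to $1/f$, and so is the Lorentzian with centre $\text{Re}\,W$ and half-width $\im W$. The flow acts by real M\"obius maps, so this remains true at later times, and the flux through infinity is $\im W/\pi$. Thus for tonic neurons $N_\eta=U(\eta)$, where
\[
U(z)=\frac1\pi\int_s^{s+1}\im W(z,t)\,\d t .
\]
The function $U$ is positive and harmonic for $\im z>0$. For any $\beta>0$, differentiating $\log(W+i\beta)$ gives
\begin{equation}
\pi U(z)=\Bigl[\arg(W+i\beta)\Bigr]_s^{s+1}-\im\int_s^{s+1}\frac{z+g\vs-(g+i\beta)W}{W+i\beta}\,\d t ,
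\label{arg}
\end{equation}
with the argument in $(0,\pi)$. Since $|W+i\beta|\ge\max(|W|,\beta)$, the choice $\beta=(1+|z|)^{1/2}$ yields $U(z)\le C(1+|z|)^{1/2}$, with $C$ independent of $s$ and of $u\in\U_\gamma$.

Next take $\beta=1$ and let $z$ tend to a real $\eta<\eta_c$. The integrand in (\ref{arg}) is bounded, and is continuous at $W=\infty$. Along the real trajectory the two terms on the right cancel between spikes, while the argument jumps by $\pi$ at each spike. Therefore $U(z)\to N_\eta$, unless a spike falls exactly at $s$ or $s+1$. This happens for only countably many $\eta$, since $w$ is analytic in $\eta<\eta_c$ and does not vanish identically. By the Herglotz representation and the growth bound, $U$ is the Poisson integral of its boundary values:
\begin{equation}
\int\frac1\pi\frac{\Delta}{(\eta-\eta_0)^2+\Delta^2}\,N_\eta\,\d\eta=U(\eta_0+i\Delta).
\label{Poisson}
\end{equation}
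This is the reduction of \cite{Coombes16}, written in terms of voltage and rate.

A neuron with $\eta<-(g_0+\gamma)|\vs|$ starts below $v=0$ and cannot cross it. Hence $N_\eta\le C(1+\eta_+)^{1/2}$ almost everywhere, where $\eta_+=\max(\eta,0)$, and by (\ref{rate}) $L$ is integrable against this weight. Finite linear combinations of Lorentzians are dense in the corresponding weighted space of integrable functions. To see this, approximate by a continuous function of compact support, convolve with a narrow Lorentzian, and replace the convolution by a Riemann sum. So for every $\epsilon>0$ there are points $z_1,\dots,z_J$ in the upper half plane and constants $c_j$ with
\begin{equation}
\Bigl|N(s;u)-\sum_{j=1}^Jc_jU(z_j)\Bigr|\le\epsilon\qquad\text{for all }s\ge0,\ u\in\U_\gamma .
\label{approx}
\end{equation}
The $J$ equations (\ref{Riccati}) form a model of dimension $2J$, which proves the first claim. For the second, note that $W(z_j,0)$ is an equilibrium for $g=g_0$, with eigenvalue $2i\sqrt{z_j-\eta_c}$ of negative real part. Sufficiently small inputs therefore keep each $W(z_j,t)$ as close to it as we please for all time. With (\ref{approx}) this gives
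\begin{equation}
\lim_{\gamma\to0}\ \sup_{u\in\U_\gamma}\ \sup_{s\ge0}|N(s;u)-N(0;0)|=0,
\label{small}
\end{equation}
and a constant prediction is a model of dimension zero. \qed

\section{Other neuron models: analysis}
\label{sec:analysis}

We first check that every integrate-and-fire neuron other than the $\theta$-neuron satisfies (H1)--(H3). We then deduce the lower bound from these hypotheses, treating both kinds of population together.

\subsection{Frequencies and phase response curves}

\begin{lemma}
\label{lem:hyp}
Every population (\ref{IF}) satisfies (H1) and (H2). If the neuron is not a $\theta$-neuron, then $Z$ has two harmonics for all tonic $\eta$ with at most one exception, and so (H3) holds as well.
\end{lemma}

\begin{proof}
When $\eta>\eta_c(g)$ the functions $1/f$ and $(\vs-v)/f$ are bounded on $V$, and $1/f$ is integrable. Expanding (\ref{period}) in a geometric series shows that $T$ is analytic in $(\eta,g)$ there. Also $\partial_\eta T<0$, which gives (H1).

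For (H2) take tonic drives $\eta<\eta'$, and allow $g$ to have either sign. The function $\eta_c$ is convex and unbounded above, so $\{g:\eta_c(g)<\eta\}$ is an open interval around $g_0$ with at least one finite end point $g_c$. If $\Omega(\eta)$ and $\Omega(\eta')$ were proportional, then $T(\eta;\cdot)$ and $T(\eta';\cdot)$ would be proportional on the whole interval. As $g\to g_c$ the second of these stays bounded, because $\eta'>\eta=\eta_c(g_c)$. The first diverges by Fatou's lemma, because $f(\cdot\,;\eta,g_c)$ is non-negative, locally Lipschitz and has a zero in $V$. This proves (H2).

Now suppose that for some tonic $\eta$ the curve (\ref{PRC}) does not have two harmonics, so that $Z(\theta)=A_0+A_1\cos(k\theta+\phi)$ for some $k\ge1$. Since $Z$ is not identically zero it cannot vanish on an interval, and therefore $\tau=0$. Also $Z(0^+)=Z(2\pi^-)$. From (\ref{PRC}), $Z$ tends to zero at an infinite end of $V$. Its only other possible zero is where $v=\vs$, and there $Z'=-1$.

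If $\vr$ and $\vt$ are both finite, continuity of $Z$ requires
\[
(\vs-\vr)f(\vt;\eta,g_0)=(\vs-\vt)f(\vr;\eta,g_0).
\]
This equation is linear in $\eta$ with leading coefficient $\vt-\vr\ne0$, and so has one solution.

If exactly one end is infinite then $Z(0)=0$, so the finite end equals $\vs$. Then $Z$ has a simple zero at $\theta=0$ and no other zero on the circle, which is impossible for a smooth periodic function.

If both ends are infinite then $Z$ has exactly two zeros, at $0$ and at the phase $\theta_0$ where $v=\vs$. Since $Z'(\theta_0)=-1$ we must have $k=1$ and
\[
Z(\theta)=-\frac{2\sin(\theta/2)\sin((\theta-\theta_0)/2)}{\sin(\theta_0/2)} .
\]
By (\ref{PRC}), $\d v/\d\theta=-(v-\vs)/Z$. On either side of $\theta_0$ this gives
\[
v-\vs=c\,\frac{\sin((\theta-\theta_0)/2)}{\sin(\theta/2)},
\]
and the constant $c$ is the same on both sides because $v$ is continuously differentiable. So $v$ is an affine function of $\cot(\theta/2)$, and $f=\omega\,\d v/\d\theta$ is a quadratic polynomial in $v$ on all of $\R$. The neuron is then a $\theta$-neuron.
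\end{proof}

The reversal potential matters here. If the factor $\vs-v$ is replaced by a constant, then the perfect integrator and the rotator $F(v)=\cos v$ on $[-\pi,\pi]$, both with $\tau=0$, also lack a second harmonic.

\subsection{Response to weak inputs}

We use inputs of two shapes. Fix a non-zero $p\in\U_1$ supported in $(0,1)$ with $\int p=0$. A \textit{pulse} of amplitude $a$ is a translate of $ap$. A \textit{plateau} of height $c$ and duration $t_1$ is $c$ times the indicator function of an interval of length $t_1$, convolved with a fixed smooth bump of unit mass. Its first two derivatives are $O(|c|)$, uniformly in $t_1$. For a tonic neuron set
\begin{equation}
\zeta(\theta)=\int_0^1p(t)Z(\theta+\omega t)\,\d t,\qquad
\widehat\zeta(k)=\widehat Z(k)\int_0^1p(t)\e^{ik\omega t}\,\d t .
\label{zeta}
\end{equation}
The function $\zeta$ is smooth, even when $Z$ is not, and has zero mean.

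\begin{lemma}
\label{lem:weak}
Almost every neuron has a tolerance $\gamma(\eta)>0$ such that the following hold for inputs in $\U_{\gamma(\eta)}$. A neuron that is not tonic never fires. A tonic neuron stays in a region where its phase is defined, and:
\begin{enumerate}
\item[(i)] A pulse of amplitude $|a|\le\gamma(\eta)$ that finds it on its orbit at phase $\theta$ leaves it, one time unit later, at phase $P_a(\theta)+\omega$. Here $P_a$ is a circle diffeomorphism, smooth in $(a,\theta)$, and $P_a^{\pm1}(\theta)=\theta\pm a\zeta(\theta)+O(a^2)$ in $C^1$.
\item[(ii)] A plateau of height $c$ and duration $t_1$ advances its phase, relative to free rotation, by $t_1[\omega(\eta;g_0+c)-\omega]+O(|c|)$, uniformly in $t_1$.
\end{enumerate}
The constants depend on the neuron.
\end{lemma}

\begin{proof}
Consider (\ref{IF}) first. If $\eta<\eta_c(g_0)$ then $f<0$ at its minimiser on $V$. The neuron starts below this point, and cannot cross it while $|u|$ is small. For a tonic neuron $Z$ is bounded, and if $|uZ|\le\omega/2$ the voltage stays in $V$ and $\dot\theta=\omega+uZ(\theta)$ exactly. For a pulse we use $\theta$ as the independent variable:
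\[
\frac{\d t}{\d\theta}=\frac1{\omega+a\,p(t)Z(\theta)} .
\]
The right hand side is piecewise continuous in $\theta$ and smooth in $(t,a)$, with bounded derivatives. Fix lifted phases $\theta_-$ and $\theta_+$ that are passed before and after the pulse. The passage time $t_+$ through $\theta_+$ is then a smooth function of $a$ and of the passage time $(\theta_--\theta)/\omega$ through $\theta_-$. So $P_a(\theta)=\theta_+-\omega t_+$ is smooth. Differentiating at $a=0$ gives $\zeta$, and (i) follows for small $a$.

For (ii) let $\theta_g$ be the phase function belonging to the constant conductance $g$. It equals $\omega(\eta;g)\bigl(\tau+\int_{\vr}^v\d v'/f\bigr)$ outside the refractory time, and $\omega(\eta;g)$ times the time since the spike within it. The derivative $\partial_g\theta_g$ is bounded for $g$ near $g_0$. Along a trajectory
\begin{equation}
\frac{\d}{\d t}\theta_{g(t)}=\omega(\eta;g(t))+\dot g\,\partial_g\theta_g .
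\label{adiabatic}
\end{equation}
A plateau has total variation at most $2|c|$ and ramps of bounded length, so integrating (\ref{adiabatic}) gives (ii).

For a smooth neuron, exponential stability keeps the trajectory in any prescribed neighbourhood of its attractor when $\sup|u|$ is small. Near a stable orbit the asymptotic phase $\theta_g$ is smooth in the state and in $g$ \cite{Guckenheimer75}. Then (i) follows from smooth dependence of the flow on $a$, and (ii) from (\ref{adiabatic}).
\end{proof}

The tolerances, and the neuron dependent constants below, can be taken to be measurable in $\eta$.

\subsection{The echo of two pulse trains}

Fix a tonic neuron and coprime positive integers $n$ and $m$. In a frame rotating at rate $\omega$, a pulse acts as $P_a$ conjugated by a rotation that records its arrival time. Given amplitudes $x,y\in\R^M$, with all entries within the tolerance, and angles $\varphi_1,\dots,\varphi_M$, we define
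\begin{equation}
S_j(\theta)=P_{x_j}\bigl(\theta+(n+m)\varphi_j\bigr)-(n+m)\varphi_j,\qquad
R_j(\theta)=P_{y_j}(\theta+n\varphi_j)-n\varphi_j .
\label{SR}
\end{equation}
The map $S=S_M\circ\dots\circ S_1$ describes a \textit{storing} train and $R=R_M\circ\dots\circ R_1$ a \textit{reading} train. Let $\E$ denote the average over independent uniform $\theta,\varphi_1,\dots,\varphi_M$, and put
\[
C_\ell(x,y)=\E\,\e^{i\ell mR(S(\theta))},\qquad\ell\in\mathbb Z .
\]
The effect of a rotation $\psi$ between the two trains is fixed by symmetry. Write $b_q(\psi)=\E\,\e^{iqR(\psi+S(\theta))}$. Adding a common angle $\varphi_0$ to all the $\varphi_j$ does not change the average, and by (\ref{SR}) this gives $b_q(\psi)=\e^{-iqn\varphi_0}b_q(\psi-m\varphi_0)$. Taking $\varphi_0=2\pi/m$ and then $\varphi_0=\psi/m$, we find that
\begin{equation}
b_q=0\ \text{ unless }m\text{ divides }q,\qquad b_{\ell m}(\psi)=\e^{-i\ell n\psi}\,C_\ell(x,y).
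\label{symmetry}
\end{equation}
The next estimate says that the population computes the inner product of the two trains. The essential point is that the error does not grow with the number of pulses.

\begin{lemma}
\label{lem:echo}
For each $\ell\ne0$ there is a constant $K_\ell(\eta)$, independent of $M$, such that whenever $x$ and $y$ both have Euclidean norm $\delta\le1$,
\[
\bigl|C_\ell(x,y)-E_\ell\,x\cdot y\bigr|\le K_\ell\,\delta^3,\qquad
E_\ell=\ell^2nm\,\widehat\zeta(\ell n)\,\overline{\widehat\zeta(\ell(n+m))} .
\]
\end{lemma}

\begin{proof}
Set $q=\ell m$ and
\[
\sigma(\theta)=\sum_jx_j\zeta(\theta+(n+m)\varphi_j),\qquad\rho(\theta)=\sum_jy_j\zeta(\theta+n\varphi_j).
\]
All norms are taken with respect to $\E$. By independence, $\|\rho\|_2$ and $\|\sigma'\|_2$ are $O(\delta)$.

Let $\theta_0=\theta$ and $\theta_j=R_j(\theta_{j-1})$. Since $\theta_{j-1}$ depends only on $\theta,\varphi_1,\dots,\varphi_{j-1}$, the angles $\phi_j=\theta_{j-1}+n\varphi_j$ are uniform, and are independent of one another and of $\theta$. By Lemma~\ref{lem:weak}(i),
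\[
\theta_j-\theta=\sum_{k\le j}y_k\zeta(\phi_k)+O(\delta^2).
\]
The summands are independent, bounded and of mean zero. By Hoeffding's inequality the sum has Gaussian tails on the scale $\delta$, and so $\|\theta_j-\theta\|_4=O(\delta)$. The differences $y_j[\zeta(\phi_j)-\zeta(\theta+n\varphi_j)]$ have zero mean given $\theta,\varphi_1,\dots,\varphi_{j-1}$, and are therefore orthogonal. Each has $L^2$ norm $O(|y_j|\delta)$. Hence $\|R(\theta)-\theta-\rho\|_2=O(\delta^2)$, and with the $L^4$ bound
\begin{equation}
\e^{iqR(\theta)}-\e^{iq\theta}=iq\,\e^{iq\theta}\rho(\theta)+O(\delta^2)\quad\text{in }L^2 .
\label{R1}
\end{equation}

For fixed $\varphi_j$, the density of $S(\theta)$ relative to the uniform one is $h=(S^{-1})'$. The map $S^{-1}$ is a composition of the same kind as $R$, taken in the reverse order. The chain rule gives
\[
\log h=-\sum_jx_j\zeta'(\tilde\phi_j)+O(\delta^2),
\]
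where the $\tilde\phi_j$ are independent and uniform, and differ from $\theta+(n+m)\varphi_j$ by $O(\delta)$ in $L^2$. The orthogonality argument above then gives $\|\log h+\sigma'\|_2=O(\delta^2)$. Also $\log h$ has Gaussian tails on the scale $\delta$, so that $\|h-1-\log h\|_2=O(\delta^2)$. Thus
\begin{equation}
h-1=-\sigma'+O(\delta^2)\quad\text{in }L^2 .
\label{S1}
\end{equation}

Each of $R(\theta)$ and $S(\theta)$ is the sum of $\theta$ and an independent increment, and so is uniform. Hence $\E\,\e^{iqR(\theta)}=0$ and $\E[\e^{iq\theta}h]=\E\,\e^{iqS(\theta)}=0$. Using (\ref{R1}), (\ref{S1}) and the Cauchy--Schwarz inequality,
\[
C_\ell=\E\bigl[\e^{iqR(\theta)}h\bigr]=\E\bigl[(\e^{iqR(\theta)}-\e^{iq\theta})(h-1)\bigr]=-iq\,\E\bigl[\e^{iq\theta}\rho\,\sigma'\bigr]+O(\delta^3).
\]
In the last average only pulses with the same index contribute, since $\zeta$ has zero mean. Harmonic $k_1$ of $\rho$ combines with harmonic $k_2$ of $\sigma$ only if $q+k_1+k_2=0$ and $nk_1+(n+m)k_2=0$, that is, if $k_2=\ell n$ and $k_1=-\ell(n+m)$. The average therefore equals $i\ell n\,\widehat\zeta(\ell n)\overline{\widehat\zeta(\ell(n+m))}\;x\cdot y$.
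\end{proof}

\subsection{A lower bound in every dimension}

We now show that any finite dimensional state must confuse two histories that the population can later tell apart.

\begin{proposition}
\label{prop:main}
Suppose that an integrate-and-fire or smooth population satisfies (H1)--(H3). Then there is an $\varepsilon_*>0$ with the following property. For every $d$, every $\gamma>0$, every delay $t_{\rm d}$ and every state $X$ of dimension $d$, there are inputs $u_\pm\in\U_\gamma$ and times $t<s$ such that
\begin{equation}
X_t(u_+)=X_t(u_-),\qquad u_+=u_-\text{ on }[t,\infty),\qquad u_\pm=0\text{ on }[s-t_{\rm d},\infty),
\label{pair}
\end{equation}
and yet $|N(s;u_+)-N(s;u_-)|\ge2\varepsilon_*$.
\end{proposition}

By (\ref{model}) a model makes the same prediction for these two inputs, and so is wrong by at least $\varepsilon_*$ for one of them. Thus the proposition proves Theorem~\ref{thm:smooth} and, with Lemma~\ref{lem:hyp}, Theorem~\ref{thm:IF}(b).

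\begin{proof}
By (H3) there are coprime $n,m\ge1$ and an $\ell_0\ge1$ such that $\widehat Z(\ell_0n)\widehat Z(\ell_0(n+m))\ne0$ on a set of positive measure. The Fourier transform of $p$ has only countably many zeros, so by (\ref{zeta}) and (H1) we have $E_{\ell_0}\ne0$ almost everywhere on this set. Fix $\delta\in(0,1]$ so small that
\[
\Lambda_*=\{\eta\text{ tonic}:\ E_{\ell_0}\ne0,\ \ 2K_{\ell_0}\delta\le|E_{\ell_0}|\}
\]
has positive measure.

Suppose that the proposition is false. Then for each positive integer $\nu$ there are $d$, $\gamma_\nu$, $t_{\rm d}$ and $X$ for which (\ref{pair}) implies $|N(s;u_+)-N(s;u_-)|<1/\nu$. This remains true if $\gamma_\nu$ is decreased, so we may take $\gamma_\nu\le1/\nu$. Let $\Lambda_\nu$ be the set of tonic neurons with $\gamma(\eta)\ge\gamma_\nu$, and let
\[
r_\nu=\int_{\{\gamma(\eta)<\gamma_\nu\}}B\,\d\mu ,
\]
which tends to zero. We hold $\nu$ fixed in the first three steps.

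\medskip
\noindent\textit{Step 1: storing.}
Choose an integer $J$ with $\delta/\sqrt J\le\gamma_\nu$, and set $M=(d+1)J$. Let $\Sigma$ be the set of $x\in\R^M$ that have norm $\delta$ and are constant on each of $d+1$ blocks of $J$ entries. This is a $d$-dimensional sphere, and on it $|x_j|\le\gamma_\nu$. Choose rationally independent numbers
\[
1+m/n>\lambda_1>\dots>\lambda_M>1 .
\]
For a large parameter $\lambda$ put $t_*=(n+m)\lambda\lambda_1+1$. The storing train for $x$ has pulses of amplitude $x_j$ starting at the times $t_*-(n+m)\lambda\lambda_j$. Let $t$ be the time at which it ends. The value of $X_t$ is a continuous function from $\Sigma$ to $\R^d$. By the Borsuk--Ulam theorem there is an $x_\lambda\in\Sigma$ for which $x_\lambda$ and $-x_\lambda$ give the same state. Take a sequence $\lambda\to\infty$ along which $x_\lambda$ converges to some $x\in\Sigma$. Neither $x_\lambda$ nor $x$ depends on the input after time $t$.

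\medskip
\noindent\textit{Step 2: reading.}
We continue both histories with the same input. Its main part is a reading train with amplitudes $y=x_\lambda$, starting at the times $t_*-n\lambda\lambda_j$. By the choice of the $\lambda_j$ this comes after the storing train, and all the gaps between pulses, as well as the gap before $t_*$, grow in proportion to $\lambda$.

Echoes from different neurons might cancel, and to prevent this we add plateaus that shift their phases by different amounts. Let $\xi=(\xi_0,\dots,\xi_k,0,0,\dots)$ be any finitely supported real sequence. Replacing derivatives by forward differences gives coefficients $c_j(\kappa)$, independent of $\eta$, such that
\begin{equation}
\xi_0\,\omega+\sum_{j=1}^kc_j(\kappa)\bigl[\omega(\eta;g_0+j\kappa)-\omega\bigr]\ \longrightarrow\ \xi\cdot\Omega(\eta)\qquad\text{as }\kappa\to0
\label{differences}
\end{equation}
for every tonic neuron. If $c_j<0$ we insert a plateau of height $j\kappa$ and duration $|c_j|/n$ just after time $t$. If $c_j>0$ we insert one of height $j\kappa$ and duration $c_j/m$ just after the reading train. The plateaus follow one another without overlap. For small $\kappa$ and then large $\lambda$ they fit into the gaps, and the resulting inputs $u_\pm$ belong to $\U_{\gamma_\nu}$.

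We observe the population around the time $t_c=t_*+\xi_0/m$, through the average
\[
Y_\pm=\int_{t_c-1}^{t_c}N(s;u_\pm)\,\d s .
\]
For large $\lambda$ every window in this average satisfies (\ref{pair}), and so
\begin{equation}
|Y_+-Y_-|\le1/\nu .
\label{close}
\end{equation}

\medskip
\noindent\textit{Step 3: the response.}
The average $Y_\pm$ counts a spike at time $t'$ with weight $(1-|t'-t_c|)_+$. A neuron on its orbit with phase $\theta$ at time $t_c$ therefore contributes
\[
H(\theta)=\sum_{j\in\mathbb Z}\Bigl(1-\frac{|\theta-2\pi j|}{\omega}\Bigr)_+,\qquad
\widehat H(q)=\frac{\omega}{2\pi}\Bigl(\frac{\sin(q\omega/2)}{q\omega/2}\Bigr)^2 .
\]
The function $H$ is Lipschitz, and $\sum_q\widehat H(q)=H(0)\le B$. By (H1), all the $\widehat H(q)$ are positive for almost every tonic neuron.

The input has ceased before the observation, so neurons whose tolerance is less than $\gamma_\nu$ contribute between $0$ and $r_\nu$ to each of $Y_\pm$. The remaining neurons outside $\Lambda_\nu$ never fire. For a neuron in $\Lambda_\nu$ we work in the rotating frame that coincides with the phase at time $t_*$. The two trains then act as the maps $S$ and $R$ of (\ref{SR}), with amplitudes $\pm x_\lambda$ and $x_\lambda$, and with
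\[
\varphi_j=-\lambda\lambda_j\omega .
\]
By Lemma~\ref{lem:weak}(ii) the first group of plateaus acts as a rotation $\psi_1(\eta)$, up to $O(\kappa)$. In the same way the second group, together with the shift from $t_*$ to $t_c$, acts as a rotation $\psi_2(\eta)$. These angles do not depend on $\lambda$, and $m\psi_2-n\psi_1$ is the left hand side of (\ref{differences}). The mean contribution of neurons with parameter $\eta$ is therefore
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}H\bigl(\psi_2+R(\psi_1+S(\theta))\bigr)\,\d\theta+O(\kappa)+o(1).
\label{contribution}
\end{equation}
The constant in $O(\kappa)$ depends on $\eta$, $M$ and $k$, but not on $\lambda$. The term $o(1)$ refers to $\lambda\to\infty$ and is present only for smooth neurons, which relax exponentially towards their orbit during each gap. The total error is at most $B$, so its integral over $\Lambda_\nu$ tends to zero if we let $\lambda\to\infty$ and then $\kappa\to0$. By uniform continuity we may also replace $x_\lambda$ by $x$.

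As $\lambda\to\infty$ the angles $\varphi_j$ become independent and uniform across the population. To be precise, let $\Phi(\eta,\varphi)$ be measurable in $\eta$, continuous on the $M$-torus in $\varphi$, and bounded by $B(\eta)$. Then
\[
\int_{\Lambda_\nu}\Phi\bigl(\eta,(-\lambda\lambda_j\omega)_j\bigr)\,\d\mu\ \longrightarrow\ \int_{\Lambda_\nu}\E\,\Phi(\eta,\varphi)\,\d\mu .
\]
Indeed, by Fej\'er's theorem and dominated convergence it is enough to treat a single non-constant Fourier mode in $\varphi$. Such a mode has the form $\e^{i\lambda c\omega}$, with $c\ne0$ by rational independence. Its integral against any $\mu$-integrable function tends to zero, by (H1) and the Riemann--Lebesgue lemma.

We apply this to (\ref{contribution}). By (\ref{symmetry}) the average of the main term is
\[
\sum_{\ell\in\mathbb Z}\widehat H(\ell m)\,C_\ell(\pm x,x)\,\e^{i\ell(m\psi_2-n\psi_1)} .
\]
Set $D_\ell^\nu=C_\ell(x,x)-C_\ell(-x,x)$ on $\Lambda_\nu$, and $D_\ell^\nu=0$ for the other tonic neurons. Then $|D_\ell^\nu|\le2$ and $D_0^\nu=0$, and $D_\ell^\nu$ does not depend on $\xi$. Letting $\lambda\to\infty$ and then $\kappa\to0$ in (\ref{close}), and using (\ref{differences}), we obtain
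\begin{equation}
\Bigl|\sum_{\ell\ne0}\int\widehat H(\ell m)\,D_\ell^\nu\,\e^{i\ell\,\xi\cdot\Omega(\eta)}\,\d\mu\Bigr|\le\frac1\nu+r_\nu\qquad\text{for every }\xi ,
\label{fourier}
\end{equation}
where the integral is over the tonic neurons.

\medskip
\noindent\textit{Step 4: the echoes cannot cancel.}
Pass to a subsequence of $\nu$ along which each $D_\ell^\nu$ has a weak-$*$ limit $D_\ell$ in $L^\infty(\mu)$. Since $\sum_\ell\int\widehat H(\ell m)\,\d\mu<\infty$, we may take the limit in (\ref{fourier}):
\begin{equation}
\sum_{\ell\ne0}\int\widehat H(\ell m)\,D_\ell\,\e^{i\ell\,\xi\cdot\Omega(\eta)}\,\d\mu=0\qquad\text{for every }\xi .
\label{vanish}
\end{equation}
Regard $\widehat H(\ell m)D_\ell\,\d\mu$ as a finite complex measure on the pairs $(\ell,\eta)$ with $\ell\ne0$, and push it forward to the space of real sequences by $(\ell,\eta)\mapsto\ell\,\Omega(\eta)$. Equation (\ref{vanish}) says that every finite dimensional marginal of the image has zero Fourier transform. So the image measure is zero. The map is Borel, and it is injective by (H2) and the positivity of $\omega$. An injective Borel map between standard Borel spaces takes Borel sets to Borel sets \cite[\S15.A]{Kechris95}, and so the original measure is zero as well. In particular $D_{\ell_0}=0$ almost everywhere.

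On the other hand, Lemma~\ref{lem:echo} shows that on $\Lambda_*\cap\Lambda_\nu$
\[
\bigl|D_{\ell_0}^\nu-2\delta^2E_{\ell_0}\bigr|\le2K_{\ell_0}\delta^3\le\delta^2|E_{\ell_0}| .
\]
Since $\mu(\Lambda_*\setminus\Lambda_\nu)\to0$, it follows that
\[
\text{Re}\int_{\Lambda_*}D_{\ell_0}\frac{\overline{E_{\ell_0}}}{|E_{\ell_0}|}\,\d\mu\ \ge\ \delta^2\int_{\Lambda_*}|E_{\ell_0}|\,\d\mu\ >\ 0 .
\]
This contradiction completes the proof.
\end{proof}

\subsection{Synchronisation long after the event}

One motivation for the model of \cite{Coombes16} was to describe event related changes of synchrony within a population. The case $d=0$ of Proposition~\ref{prop:main} shows that such changes can be of a kind that $\theta$-neurons never display. For a population satisfying (H1)--(H3) there are arbitrarily weak inputs after which the spike count departs from its asynchronous value by at least $\varepsilon_*$, and does so an arbitrarily long time after the input has ended. By (\ref{small}), weak inputs never have a large effect on a population of $\theta$-neurons.

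This extends the lower bound to many infinite dimensional models. Suppose that a prediction returns to a fixed resting value once the input has stopped, uniformly over $\U_\gamma$. Then it gives nearly the same answer for $u_+$ and $u_-$ when $t_{\rm d}$ is large, and its error is again at least $\varepsilon_*$. Adding delays or integral kernels to a model is therefore of no help so long as its memory fades in this sense.

\section{Discussion}
\label{sec:discussion}

The use of the $\theta$-neuron in next generation neural mass models is often regarded as a matter of mathematical convenience, to be dropped when better reduction methods are found. For noiseless, heterogeneous integrate-and-fire populations with conductance input, Theorem~\ref{thm:IF} shows that it is forced on any theory that aims to be accurate for all inputs and all times. The two special assumptions in \cite{Coombes16} thus have quite different standing. The Lorentzian distribution can be replaced by any density of finite mean rate, with as small an error as desired, at the cost of extra variables. A change in the neuron, even one as slight as a large finite threshold or a short refractory time, produces an error that no number of extra variables can remove. Theorem~\ref{thm:smooth} gives the same conclusion for phase oscillators with higher harmonics, and for any conductance based population in which (H1)--(H3) hold. We have not verified these hypotheses for a particular model of Hodgkin--Huxley type.

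The result concerns the worst case, and its limits should be kept in mind. The constant $\varepsilon_*$ depends on the population, and our proof does not estimate it. The inputs that force the error are long and precisely timed, so a low dimensional model may still do well on short or typical ones. We have treated the population as the unit that converts conductance into firing, which is its role in a network of neural masses, and we make no claim about the attractors of any one autonomous network. Finally, the echo relies on each neuron keeping its phase, and independent noise should limit the time over which it can be produced. A natural next step is to find how the required dimension grows with the duration of the input. Another is to decide whether a recurrent network can generate the storing and reading trains for itself, so that the memory found here appears in its spontaneous activity.

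\end{document}
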